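\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\RS}{\pi_{\mathrm{RS}}}
\newcommand{\PiRS}{\Pi_{\mathrm{RS}}}
\newcommand{\uV}{\underline{V}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
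\newcommand{\one}{\mathbf{1}}

\title{One Pessimistic Reward Model for Every Sampling Budget in RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work constructs `LPR', a layered pessimistic reward for offline reinforcement learning from human feedback (RLHF). The guarantee stated by Xu et al.\ (2025) for a pessimistic reward applies to best-of-$n$ sampling at the single budget $n$ used in training. We learn one randomized reward that serves all budgets. Simultaneously for every $n$, sampling on it with any budget $m\ge 40n\lceil\log_2(1/\eta)\rceil$ competes with every covered policy whose density ratio to the base policy is at most $n$. The gap is a statistical term linear in the coverage coefficient, plus $O(\eta)$ times the reward range. We prove that the factor $\log(1/\eta)$ is optimal for any learner, even against best-of-$n$ comparators. If no tolerance is fixed in advance, a sampling error of $\exp(-\Omega(s/\log^p s))$ at $s=m/n$ is attainable exactly when $p>1$. When the base policy rarely repeats a response, the reward can be made deterministic and the guarantee extends to greedy optimization. We also give a counterexample to the earlier guarantee as stated, and a corrected version of it.
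\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF) \citep{christiano}, a reward model is fitted to preference data and then handed to an optimizer. A simple optimizer is rejection sampling (RS), or best-of-$m$ sampling, which draws $m$ responses from a base policy and keeps the one with the highest score. A larger budget $m$ finds better responses. It also finds more of the reward model's errors, so true performance can rise and then fall \citep{gao,huang25}. This is known as reward hacking.

\textbf{Challenges in learning one reward for all budgets:}
\citet{xu} propose to remove the problem from the reward model itself, so that the optimizer needs no regularization. Their method, PET, trains the reward against rejection sampling with a fixed budget $n$. Their main theorem states that best-of-$n$ sampling on this reward competes with any best-of-$n$ policy $\pi$ of the reward class, with a gap of order
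\[
e^{2R}\,\bigl(\cC(\pi)^2+1\bigr)\sqrt{\log(\cN/\delta)/N}.
\]
Here $R$ bounds the rewards, $\cC(\pi)$ measures coverage, $\cN$ is a covering number, $\delta$ is the failure probability, and $N$ is the dataset size. The statement does not apply once the optimizer is stronger than it was in training.

Two natural extensions fall short. A lower confidence bound on each response requires each response of $\pi$ to be covered, whereas $\cC(\pi)$ can be small because errors cancel within $\pi$. Alternatively, one can fix a pessimistic target policy and imitate it by an accept--reject rule, as in \citet{huang25}. Then small budgets cannot reach the target, and large budgets cannot improve on it. We therefore ask:

\textit{\textbf{Can a single reward model be safe at every sampling budget and also compete with the best covered policy within reach of that budget? How many additional samples does this require?}}

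\textbf{Rejection sampling on a layered reward:}
We answer the first question positively and settle the second up to a constant factor. We write the base policy as a mixture of pessimistic policies, one for each scale of the budget, and score a response by the pessimistic value of the component it came from. Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item We construct a randomized reward, LPR, that takes no budget as input. For all $n$, all policies $\pi$ with density ratio at most $n$, and all $m\ge40n\lceil\log_2(1/\eta)\rceil$, its gap is
\[
O\Bigl(e^{R}\,\cC(\pi)\sqrt{\log(2\cN/\delta)/N}\Bigr)+5R\eta .
\]
The classical accept--reject rule uses about $n\log(1/\eta)$ draws for one known target. LPR serves all targets at all scales within a constant factor of that cost (Theorem~\ref{thm:main}). We also give a version with no preset tolerance and a deterministic version (Corollaries~\ref{cor:all} and~\ref{cor:det}).
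\item We prove that no learner can reduce the order of the factor $\log(1/\eta)$. We also show that serving all tolerances at once has a strictly higher cost (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
\item We show that the theorem of \citet{xu} fails as stated on a problem with three responses (Proposition~\ref{pro:pet}). The max--min rule of \citet{zhan} repairs it at one budget (Proposition~\ref{pro:fixed}). In general, no reward satisfies the repaired statement at two budgets together (Proposition~\ref{pro:two}).
\end{enumerate}

\section{Preliminaries}

\subsection{Offline RLHF}
We use the setting of \citet{xu}. The prompt space $\mathcal X$ and the response space $\mathcal A$ are finite, and no bound depends on their sizes. The agent knows the prompt distribution $\mu$, a base policy $\pi_0$, a reference policy $\pref$, and a class $\cR$ of rewards with values in $[-R,R]$. The class contains the true reward $r^*$. Write
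\[
V_r(\pi)=\E_{x\sim\mu,\,a\sim\pi(\cdot|x)}[r(x,a)],\qquad
\Gap(\pi,\pi')=V_{r^*}(\pi)-V_{r^*}(\pi').
\]
The dataset $\cD$ contains $N$ independent triples $(x,a_1,a_2)\sim\mu_\cD$. Each is labeled $a_1\succ a_2$ with probability $\sigma(r^*(x,a_1)-r^*(x,a_2))$, where $\sigma(u)=1/(1+e^{-u})$.

\subsection{Reward Modeling}
Let $\LD(r)$ be the negative log-likelihood of the $N$ labels under $r$. Let $\cN<\infty$ be the $1/N$-covering number of $\cR$ in the supremum norm. For $\delta\in(0,1)$ put
\[
\Gamma=\log(2\cN/\delta)+2,\qquad \varepsilon_N=10\cosh(R)\sqrt{\Gamma/N}.
\]
As in \citet{zhan}, define a confidence set and the \emph{pessimistic value} of a policy by
\begin{equation}\label{eq:value}
\hat\cR=\Bigl\{r\in\cR:\LD(r)\le\inf_{r'\in\cR}\LD(r')+\Gamma\Bigr\},\qquad
\uV(\pi)=\inf_{r\in\hat\cR}\bigl[V_r(\pi)-V_r(\pref)\bigr].
\end{equation}
Let $\TV(\pi,\pi')=\frac12\E_{x\sim\mu}\sum_a|\pi(a|x)-\pi'(a|x)|$. The function $\uV$ is an infimum of affine functions that are $2R$-Lipschitz in $\TV$. Hence it is concave, and
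\begin{equation}\label{eq:lip}
|\uV(\pi)-\uV(\pi')|\le 2R\,\TV(\pi,\pi').
\end{equation}

\subsection{Policy Optimization}
A \emph{randomized reward} $\hat r$ assigns a distribution of real scores to each pair $(x,a)$. Ordinary rewards are a special case. The policy $\RS(\pi_0,\hat r,m)$ draws $m$ independent candidates from $\pi_0(\cdot|x)$, scores them independently, and returns a candidate of highest score, with ties broken uniformly. We write $\hat\pi_m$ for this policy and let $\PiRS^n=\{\RS(\pi_0,r,n):r\in\cR\}$.

The mass of a policy that lies beyond the reach of $n$ draws is
\[
\cE_n(\pi)=\E_{x\sim\mu}\sum_a\bigl(\pi(a|x)-n\pi_0(a|x)\bigr)_+ .
\]
This is the usual truncation error in approximate rejection sampling \citep{block,huang25}. A response must be drawn before it is returned. Thus every RS policy with budget $n$ satisfies $\pi\le n\pi_0$ pointwise, and so $\cE_n(\pi)=0$.

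\section{Robust RLHF with a Layered Pessimistic Reward (LPR)}

\textbf{A reward as a decomposition of the base policy:}
Suppose that $\pi_0=\sum_i\omega_i\nu_i$ is a countable mixture of policies, which we call \emph{layers}, and that the weights do not depend on the prompt. To score $(x,a)$, draw a label $i$ with probability $\omega_i\nu_i(a|x)/\pi_0(a|x)$ and return $\uV(\nu_i)$. This is the splitting construction of information design \citep{aumann,kamenica}. A candidate with label $i$ has distribution $\nu_i$, however many other candidates were drawn. Rejection sampling can therefore only change the weights of the layers, and each layer has already been valued pessimistically.

The difficulty is to choose a decomposition that is good for every budget. The benchmark at scale $n\ge1$ is
\[
v(n)=\max\{\uV(\pi):\pi\le n\pi_0\}.
\]
For $k\ge0$, let $\rho_k$ attain $v_k=v(2^k)$. We would like $\rho_k$ to have weight about $2^{-k}$. This may be infeasible, because at that weight each $\rho_k$ can require the entire base probability of the same response.

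\textbf{The LPR algorithm:}
Algorithm~\ref{alg:lpr} resolves the conflict in two steps. Fix a tolerance $\eta=2^{-W}$. First, each $\rho_k$ gives up the responses that are heavily used by layers $k+W$ and above. This changes it by $O(\eta)$, and it is then enough to control the demand of any $W$ consecutive layers. Sharing equally among these layers costs a factor $W$ in the budget. Drawing a given layer with probability $1-\eta$ costs another factor $W$.

The second step avoids this product. Missing a layer matters only if the loss exceeds the expected gain from drawing a better one. We therefore give extra weight only where the increments of $v_k$ drop. The extra weights are logarithms of ratios of increments, so they telescope, and any $W$ consecutive layers need only $O(W)$ in total.

The input $\lambda$ specifies which tolerances to serve. The basic choice is $\lambda_W=1$ for a single $W$.

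\begin{algorithm}[t]
\caption{Layered Pessimistic Reward (LPR)}\label{alg:lpr}
\begin{algorithmic}[1]
\State \textbf{Input:} $\uV$ from Eq.~\eqref{eq:value}, base policy $\pi_0$, numbers $\lambda_1,\lambda_2,\ldots\ge0$ with sum at most $1$
\State Compute $\rho_k$ and $v_k$ for $k\ge0$. Set $v_{-1}=v_0-2R$ and $\Delta_k=(v_k-v_{k-1})/(2R)$
\For{each $W$ with $\lambda_W>0$}
\State For all $k\ge0$, set $w_{W,k}=3+\log_2\dfrac{\Delta_k+2^{-W}}{\Delta_{k+1}+2^{-W}}$ and $p_{W,k}=\dfrac{2^{-k}w_{W,k}}{20W}$
\State Set $B_{W,k}(x)=\bigl\{a:\sum_{i\ge k+W}p_{W,i}\,\rho_i(a|x)>\frac14\pi_0(a|x)\bigr\}$
\State Set $\nu_{W,k}(a|x)=\rho_k(a|x)\one[a\notin B_{W,k}(x)]+\rho_k(B_{W,k}(x)|x)\,\pi_0(a|x)$
\State Give the layer $\nu_{W,k}$ the weight $\omega_{W,k}=\lambda_Wp_{W,k}$
\EndFor
\State Define a residual layer by $\omega_\perp\nu_\perp=\pi_0-\sum_{W,k}\omega_{W,k}\nu_{W,k}$
\State \textbf{Return:} the reward $\hat r$ that gives $(x,a)$ the label $i$, and the score $\uV(\nu_i)$, with probability $\omega_i\nu_i(a|x)/\pi_0(a|x)$. If $\pi_0(a|x)=0$, the score is $-5R$
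\end{algorithmic}
\end{algorithm}

\textbf{Theoretical guarantees:}
We measure coverage by the coefficient of \citet{zhan}. All proofs are in Appendix~\ref{app}.

\begin{definition}\label{def:cov}
Let $\|f\|_\cD^2=\E_{\mu_\cD}[(f(x,a_1)-f(x,a_2))^2]$. The coverage coefficient of $\pi$ is
\[
\cC(\pi)=\sup_{r\in\cR}\frac{\bigl(V_{r^*-r}(\pi)-V_{r^*-r}(\pref)\bigr)_+}{\|r^*-r\|_\cD},
\]
where $0/0=0$.\footnote{\citet{xu} cite this definition but print the denominator squared. Under that reading our upper bounds hold with $\varepsilon_N^2$ in place of $\varepsilon_N$, and Proposition~\ref{pro:pet} is unchanged.}
\end{definition}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:lpr} defines a valid randomized reward. With probability at least $1-\delta$ over $\cD$, both of the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $m\ge1$, the expected score $J_m$ of the selected response satisfies
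\[
J_m\le V_{r^*}(\hat\pi_m)-V_{r^*}(\pref).
\]
\item For every policy $\pi$, every real $n\ge1$, every $W$ with $\lambda_W>0$, and every $m\ge40Wn/\lambda_W$,
\begin{equation}\label{eq:main}
\Gap(\pi,\hat\pi_m)\le\cC(\pi)\,\varepsilon_N+2R\,\cE_n(\pi)+5R\,2^{-W}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) says that the expected score never overstates the true improvement over $\pref$. For part (ii), let $N\ge2$, $W=\lceil\log_2N\rceil$ and $\lambda_W=1$. One reward then satisfies
\[
\Gap(\pi,\hat\pi_m)\le\cC(\pi)\,\varepsilon_N+5R/N
\qquad\text{for all }n,\ \pi\in\PiRS^n,\ m\ge40n\lceil\log_2N\rceil .
\]
Compared with the statement in \citet{xu}, this holds at all scales together, is linear in $\cC(\pi)$, and has $e^R$ in place of $e^{2R}$. The last two gains come from a standard likelihood analysis of Eq.~\eqref{eq:value}. Our contribution is the uniformity over budgets. It costs a larger budget and a randomized score, and Section~\ref{sec:lower} shows that both are necessary. The data enter the proof only through Lemma~\ref{lem:conf}, so a sharper confidence set would improve $\varepsilon_N$ directly.
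\end{remark}

Spreading $\lambda$ over many values of $W$ removes the preset tolerance.

\begin{corollary}\label{cor:all}
Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty h(s)s^{-2}\,ds\le1$. There is a choice of $\lambda$, depending only on $h$, such that with probability at least $1-\delta$, for all policies $\pi$ and all $m,n\ge1$,
\[
\Gap(\pi,\hat\pi_m)\le\cC(\pi)\,\varepsilon_N+2R\,\cE_n(\pi)+6R\exp\Bigl(-h\Bigl(\frac{m}{240n}\Bigr)\Bigr).
\]
\end{corollary}

Fresh randomness is needed only when responses repeat. Let $\alpha=\E_{x\sim\mu}\sum_a\pi_0(a|x)^2$ be the probability that two draws coincide. For a deterministic reward, let $\hat\pi_\infty(\cdot|x)$ be the greedy policy obtained by conditioning $\pi_0(\cdot|x)$ on the responses of highest score.

\begin{corollary}\label{cor:det}
Fix $W\ge1$ and a power of two $\bar n\ge1$, and put $M=40W^2\bar n$. Suppose that
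\[
\alpha\le\frac{4^{-W}}{2M^2\log(4M/\delta)}.
\]
Then a randomized learner can output a deterministic reward such that, with probability at least $1-2\delta$, for all policies $\pi$, all $n\in[1,\bar n]$ and all $40Wn\le m\le\infty$,
\[
\Gap(\pi,\hat\pi_m)\le\cC(\pi)\,\varepsilon_N+2R\,\cE_n(\pi)+11R\,2^{-W}.
\]
\end{corollary}

If the reward will be used at only one known budget, no additional samples are needed. The next statement is the argument of \citet{zhan} applied to $\PiRS^n$. We record it as the corrected form of the theorem of \citet{xu}.

\begin{proposition}\label{pro:fixed}
Fix $n$, and let $\hat r\in\cR$ maximize $\uV(\RS(\pi_0,r,n))$ over $r\in\cR$. With probability at least $1-\delta$, we have $\Gap(\pi,\hat\pi_n)\le\cC(\pi)\varepsilon_N$ for all $\pi\in\PiRS^n$.
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Minimax Reward Can Be Hacked at Its Own Budget}
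Theorem~3.3 of \citet{xu} concerns a minimizer over $r\in\cR$ of
\begin{equation}\label{eq:pet}
V_r(\RS(\pi_0,r,n))-V_r(\pref)+\beta\LD(r).
\end{equation}

\begin{proposition}\label{pro:pet}
There is a problem with one prompt, three responses, $|\cR|=3$, $R=1$, $n=2$ and $\pref=\pi_0$, and a policy $\pi\in\PiRS^2$ with $\cC(\pi)=0$, for which the following holds. With probability tending to one as $N\to\infty$, for every $\beta>0$, the minimizer of Eq.~\eqref{eq:pet} is unique and has $\Gap(\pi,\hat\pi_2)=1/3$.
\end{proposition}

The proof in \citet{xu} compares the objective at $\hat r$ and at $r^*$ while keeping the policy equal to $\hat\pi_n$. Optimality in Eq.~\eqref{eq:pet} gives this comparison only when $r^*$ is paired with its own RS policy.

\subsection{Additional Samples and Randomization Are Necessary}

\begin{proposition}\label{pro:two}
There is a problem with $R=1$, two possible true rewards that induce the same distribution of $\cD$, and a policy $\pi\in\PiRS^2$ with $\cC(\pi)=0$ under both, for which the following hold.
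\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every randomized reward has $\max_{m\in\{2,3\}}\Gap(\pi,\hat\pi_m)\ge1/16$ under one of the true rewards.
\item For every $m\ge3$, every deterministic reward has $\Gap(\pi,\hat\pi_m)\ge1/4$ under one of them.
\end{enumerate}
Moreover, there is a problem with two budgets $n_0,n_1$ on which no learner can make $\Gap(\pi,\hat\pi_n)$ at most $o(1)$ as $N\to\infty$, with probability at least $2/3$ under every $r^*\in\cR$, for both $n\in\{n_0,n_1\}$ and all $\pi\in\PiRS^n$ with $\cC(\pi)\le2$.
\end{proposition}

\subsection{The Sampling Cost of LPR Is Optimal}
The next theorem shows that guarantees at different scales draw on a shared resource.

\begin{theorem}\label{thm:lower}
Let $K\ge1$ and $\kappa_0,\ldots,\kappa_K$ be positive integers, and let $2^{-K-5}\ge\eta_0\ge\cdots\ge\eta_K>0$ satisfy
\begin{equation}\label{eq:kraft}
\sum_{k=1}^K\frac{\log(\eta_{k-1}/\eta_k)-3}{\kappa_k}>33 .
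\end{equation}
For every $R>0$ there is a problem with one prompt, $\pref=\pi_0$ and $|\cR|=K+3$ that has the following properties. Two rewards $r_1,r_2\in\cR$ induce the same distribution of $\cD$. There are budgets $n_0,\ldots,n_K$ and policies $\psi_k\in\PiRS^{n_k}$ with $\cC(\psi_k)\le2$ under both. For every randomized reward, some $r^*\in\{r_1,r_2\}$ and some $k$ satisfy
\[
\Gap(\psi_k,\hat\pi_{\kappa_kn_k})>R\eta_k .
\]
\end{theorem}

Call a function $\Psi$ \emph{attainable} if some learner has the following guarantee on every problem with finite $\cR$. There are numbers $\xi_N\to0$, which may depend on the problem, such that with probability at least $2/3$,
\[
\Gap(\pi,\hat\pi_m)\le\xi_N+R\,\Psi(m/n)\qquad\text{for all $m,n$ and all $\pi\in\PiRS^n$ with $\cC(\pi)\le2$.}
\]

\begin{corollary}\label{cor:sharp}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every attainable $\Psi$ satisfies $\Psi(\kappa)\ge e^{-33\kappa-8}$ for all integers $\kappa\ge1$. The least integer $\kappa$ for which some attainable $\Psi$ has $\Psi(\kappa)\le\eta$ is $\Theta(\log(1/\eta))$ as $\eta\to0$.
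\item Let $p\ge0$. The function $\Psi(s)=A\exp(-cs/\log^p(e+s))$ is attainable for some $A,c>0$ if and only if $p>1$.
\end{enumerate}
\end{corollary}

Thus an error exponentially small in $m/n$ can be obtained at any one prescribed ratio $m/n$, but not at all ratios together.

\section{Related Work}

\subsection{Offline RLHF based on pessimism}
\citet{zhu} prove single-policy guarantees for linear rewards, and \citet{zhan} treat general classes. The confidence set, the pessimistic value, and the linear dependence on $\cC(\pi)$ in our results are due to the latter. \citet{liu} analyze a penalized max--min objective and pass to the min--max form under further conditions on the reward class, so Proposition~\ref{pro:pet} does not affect their result. \citet{huang24} obtain single-policy guarantees from $\chi^2$-regularization. Each of these guarantees concerns one output policy. The aim of learning a reward that is safe under unregularized rejection sampling comes from \citet{xu}.

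\subsection{RLHF based on rejection sampling}
The closest guarantee across budgets is that of \citet{huang25}, which builds on \citet{block}. Their sampler does not degrade as the budget grows. For reward error $\varepsilon$ under $\pi_0$ and $\chi=\E_\pi[\pi/\pi_0]$, it has gap $O(\sqrt\chi\,\varepsilon)$ with $\tilde O(R\sqrt\chi/\varepsilon)$ draws when its regularization parameter is tuned to $\chi$.

To compare, suppose that $\pref=\pi_0$ and that both responses in the data are independent draws from $\pi_0$. Then $\cC(\pi)\le\sqrt\chi$ by Cauchy--Schwarz, and $\cE_n(\pi)\le\chi/(4n)$ because $(u-n)_+\le u^2/(4n)$. For $\lambda_W=1$ and $m\ge40W$, Eq.~\eqref{eq:main} gives the gap $\sqrt\chi\,\varepsilon_N+20RW\chi/m+5R2^{-W}$. This is the same tradeoff up to logarithms, for all $\chi$ at once. Theorem~\ref{thm:main} also applies when the data do not cover $\pi_0$. On the other hand, their method works prompt by prompt and needs only black-box access to $\pi_0$.

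\citet{yu} subtract an uncertainty estimate from each score and analyze the result in a linear model. \citet{sriraman} study the optimality of best-of-$n$ sampling for win rate. \citet{schweisthal} keep the reward fixed and choose the budget by off-policy evaluation. We know of no earlier upper or lower bound for a single reward at all budgets under Definition~\ref{def:cov}.

\section{Conclusions and Limitations}
One pessimistic reward can compete with all covered policies at all sampling scales, and the optimal budget overhead for tolerance $\eta$ is $\Theta(\log(1/\eta))$. The results are statistical. LPR uses the probabilities of $\pi_0$ and solves a concave program for each scale, and we make no claim about its running time for language models. We do not claim that $\varepsilon_N$ is optimal, or that the integral condition in Corollary~\ref{cor:all} is necessary for every $h$. The greedy guarantee requires a small collision probability and ties broken according to $\pi_0$.

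\begin{thebibliography}{99}
\bibitem[Aumann and Maschler(1995)]{aumann} R.~Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Block and Polyanskiy(2023)]{block} A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{COLT}, 2023.
\bibitem[Christiano et~al.(2017)]{christiano} P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
\bibitem[Gao et~al.(2023)]{gao} L.~Gao, J.~Schulman, and J.~Hilton. Scaling laws for reward model overoptimization. \emph{ICML}, 2023.
\bibitem[Huang et~al.(2024)]{huang24} A.~Huang, W.~Zhan, T.~Xie, J.~Lee, W.~Sun, A.~Krishnamurthy, and D.~Foster. Correcting the mythos of KL-regularization. arXiv:2407.13399, 2024.
\bibitem[Huang et~al.(2025)]{huang25} A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy, and D.~Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.
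\bibitem[Kamenica and Gentzkow(2011)]{kamenica} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6), 2011.
\bibitem[Liu et~al.(2024)]{liu} Z.~Liu, M.~Lu, S.~Zhang, B.~Liu, H.~Guo, Y.~Yang, J.~Blanchet, and Z.~Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. arXiv:2405.16436, 2024.
\bibitem[McDiarmid(1989)]{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem[Schweisthal et~al.(2026)]{schweisthal} J.~Schweisthal, Y.~Wang, A.~Deviyani, S.~Feuerriegel, and D.~Frauen. Efficient best-of-N policy evaluation for inference-time alignment. arXiv:2610.09250, 2026.
\bibitem[Sriraman and Block(2026)]{sriraman} V.~Sriraman and A.~Block. Revisiting the (sub)optimality of best-of-N for inference-time alignment. arXiv:2603.05739, 2026.
\bibitem[Xu et~al.(2025)]{xu} Y.~Xu, H.~Kang, T.~Suresh, Y.~Wan, and G.~Singh. Learning a pessimistic reward model in RLHF. arXiv:2505.20556, 2025.
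\bibitem[Yu et~al.(2026)]{yu} Z.~Yu, Z.~S.~Wu, and A.~Block. From curiosity to caution: Mitigating reward hacking for best-of-N with pessimism. arXiv:2604.04648, 2026.
\bibitem[Zhan et~al.(2023)]{zhan} W.~Zhan, M.~Uehara, N.~Kallus, J.~Lee, and W.~Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.
\bibitem[Zhang(2006)]{zhang} T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.
\bibitem[Zhu et~al.(2023)]{zhu} B.~Zhu, J.~Jiao, and M.~Jordan. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\section{Detailed Theoretical Analysis}\label{app}

\subsection{The pessimistic value and proof for Proposition~\ref{pro:fixed}}
The first lemma follows the standard Hellinger analysis of likelihood estimators \citep{zhang,zhan}.

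\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, every policy $\pi$ satisfies
\[
V_{r^*}(\pi)-V_{r^*}(\pref)-\cC(\pi)\varepsilon_N\le\uV(\pi)\le V_{r^*}(\pi)-V_{r^*}(\pref).
\]
\end{lemma}

\begin{proof}
By Definition~\ref{def:cov}, it suffices to show that $r^*\in\hat\cR$ and that $\|r-r^*\|_\cD\le\varepsilon_N$ for all $r\in\hat\cR$.

Take a $1/N$-net of size $\cN$ and clip its members to $[-R,R]$. Since $\log\sigma$ is $1$-Lipschitz, each $r\in\cR$ and its net point $r'$ satisfy $|\LD(r)-\LD(r')|\le2$. Let $P_r$ be the conditional law of the label under $r$, and let $H(r')=1-\E_{\mu_\cD}\sum_y\sqrt{P_{r'}(y)P_{r^*}(y)}$. Then
\[
\E\,e^{\LD(r^*)-\LD(r')}=1,\qquad
\E\,e^{(\LD(r^*)-\LD(r'))/2}=(1-H(r'))^N\le e^{-NH(r')}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ all net points satisfy
\[
\LD(r^*)-\LD(r')\le\Gamma-2,\qquad
NH(r')\le\Gamma-2+\tfrac12\bigl(\LD(r')-\LD(r^*)\bigr).
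\]
The first inequality gives $r^*\in\hat\cR$. If $r\in\hat\cR$, then $\LD(r')-\LD(r^*)\le\Gamma+2$, so the second gives $H(r')\le3\Gamma/(2N)$.

Put $\theta(u)=\arcsin\sqrt{\sigma(u)}$. For label laws with logits $u$ and $u'$, the sum of square roots in $H$ equals $\cos(\theta(u)-\theta(u'))$. For $|u|\le2R$ we have $\theta'(u)=1/(4\cosh(u/2))\ge1/(4\cosh R)$. Also $1-\cos t\ge3t^2/8$ for $|t|\le\pi/2$. Hence
\[
H(r')\ge\frac{3\|r'-r^*\|_\cD^2}{128\cosh^2R},
\qquad\text{and so}\qquad
\|r-r^*\|_\cD\le8\cosh(R)\sqrt{\frac\Gamma N}+\frac2N\le\varepsilon_N.\qedhere
\]
\end{proof}

\begin{proof}[Proof for Proposition~\ref{pro:fixed}]
An RS policy depends only on how its reward orders the responses. So $\PiRS^n$ is finite and the maximum is attained. We have $\uV(\hat\pi_n)\ge\uV(\pi)$ for all $\pi\in\PiRS^n$. Apply the upper bound of Lemma~\ref{lem:conf} to $\hat\pi_n$ and the lower bound to $\pi$.
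\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}
Fix $W$, write $\eta=2^{-W}$, and drop the subscript $W$ from $w$, $p$, $B$ and $\nu$. The three lemmas below hold for every dataset.

\begin{lemma}[Weights]\label{lem:weights}
We have $w_k\ge2$ for all $k\ge0$. For all $0\le j\le k$,
\begin{equation}\label{eq:tele}
\sum_{i=j}^kw_i=3(k-j+1)+\log_2\frac{\Delta_j+\eta}{\Delta_{k+1}+\eta},
\end{equation}
and for all $j\ge0$,
\begin{equation}\label{eq:window}
\sum_{i=j}^{j+W-1}2^ip_i\le\frac14,\qquad\sum_{i\ge j}p_i\le2^{-j-1}.
\end{equation}
\end{lemma}

\begin{proof}
The function $v$ is nondecreasing. It is also concave, because $\uV$ is concave and the constraint $\pi\le n\pi_0$ is jointly linear in $(\pi,n)$. By Eq.~\eqref{eq:lip}, $\Delta_k\in[0,1]$. For $k\ge1$, comparing the slopes of $v$ on $[2^{k-1},2^k]$ and $[2^k,2^{k+1}]$ gives $\Delta_{k+1}\le2\Delta_k$. This also holds for $k=0$, since $\Delta_0=1$. Hence $w_k\ge2$.

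Eq.~\eqref{eq:tele} is a telescoping sum. It bounds the sum of any $W$ consecutive $w_i$ by $3W+\log_2(1+2^W)\le5W$, which is the first inequality in Eq.~\eqref{eq:window}. Splitting the tail into blocks of length $W$ gives $\sum_{i\ge j}p_i\le\frac14\sum_{b\ge0}2^{-j-bW}\le2^{-j-1}$.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Each $\nu_k$ is a policy with $\uV(\nu_k)\ge v_k-4R\eta$. Moreover, $\sum_kp_k\nu_k\le\pi_0$ pointwise.
\end{lemma}

\begin{proof}
Fix a prompt and omit it from the notation. All $\rho_k$ and $\nu_k$ vanish outside the support of $\pi_0$. On the support, let $f_i=p_i\rho_i/\pi_0$. Then $0\le f_i\le2^ip_i$ and $\E_{\pi_0}f_i=p_i$. Markov's inequality and Eq.~\eqref{eq:window} give
\[
\rho_k(B_k)\le2^k\pi_0(B_k)\le2^k\cdot4\sum_{i\ge k+W}p_i\le2\eta .
\]
The policy $\nu_k$ is obtained from $\rho_k$ by moving this much mass. So $\TV(\nu_k,\rho_k)\le2\eta$, and Eq.~\eqref{eq:lip} gives the first claim.

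Now fix $a$ in the support. Let $j$ be the least index with $a\notin B_j$. By Eq.~\eqref{eq:window} and the definition of $B_j$,
\[
\sum_kf_k(a)\one[a\notin B_k]\le\sum_{i=j}^{j+W-1}f_i(a)+\sum_{i\ge j+W}f_i(a)\le\frac14+\frac14 .
\]
If no such $j$ exists, the left side is zero. The moved mass adds at most $\sum_kp_k\le1/2$ to $\sum_kp_k\nu_k(a)/\pi_0(a)$. This proves the second claim.
\end{proof}

Since $\sum_W\lambda_W\le1$, Lemma~\ref{lem:pack} shows that the residual in Algorithm~\ref{alg:lpr} is nonnegative. Its mass is $\omega_\perp=1-\sum_{W,k}\omega_{W,k}\ge1/2$ at every prompt. So the reward is well defined.

At any prompt $x$, a candidate and its label have joint law $\omega_i\nu_i(a|x)$. The $m$ labels are therefore independent draws from $\omega$, whatever the prompt. Given the labels, each candidate is distributed according to its layer. The winner is determined by the labels and the tie-breaking alone. If $I$ is the winning label, it follows that $\hat\pi_m=\E[\nu_I]$. Since $\uV$ is an infimum of affine functions,
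\begin{equation}\label{eq:jensen}
\uV(\hat\pi_m)\ge\E[\uV(\nu_I)]\ge J_m .
\end{equation}
The last step is an equality for LPR. It remains valid as an inequality if the layer scores are lowered.

\begin{lemma}[Expected score]\label{lem:score}
If $m\lambda_W\ge20W2^k$, then $J_m\ge v_k-5R\eta$.
\end{lemma}

\begin{proof}
Let $Z$ be the largest $i\le k+1$ such that some candidate has label $(W,i)$, and let $Z=-1$ if there is none. Every policy has pessimistic value at least $v_{-1}$, by Eq.~\eqref{eq:lip}. Together with Lemma~\ref{lem:pack}, this shows that the winning score is at least $v_Z-4R\eta$. Moreover,
\begin{equation}\label{eq:gainloss}
\frac{v_Z-v_k}{2R}=\Delta_{k+1}\one[Z=k+1]-\sum_{j=0}^k\Delta_j\one[Z<j].
\end{equation}
The hypothesis gives $m\lambda_Wp_i\ge2^{k-i}w_i$ for all $i$. For $i=k+1$ this is at least $1$, so $\Pr(Z=k+1)\ge1-e^{-1}\ge1/2$. For $0\le j\le k$, Eq.~\eqref{eq:tele} gives
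\[
\Pr(Z<j)\le\exp\Bigl(-m\lambda_W\sum_{i=j}^kp_i\Bigr)\le2^{-\sum_{i=j}^kw_i}
=8^{-(k-j+1)}\,\frac{\Delta_{k+1}+\eta}{\Delta_j+\eta}.
\]
The expectation of Eq.~\eqref{eq:gainloss} is thus at least $\Delta_{k+1}/2-(\Delta_{k+1}+\eta)/7\ge-\eta/7$. Hence $J_m\ge v_k-2R\eta/7-4R\eta\ge v_k-5R\eta$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conf}. Part (i) follows from that lemma and Eq.~\eqref{eq:jensen}.

For part (ii), truncate $\pi$ to $\min\{\pi,n\pi_0\}$. At each prompt, return the removed mass to other responses without exceeding $n\pi_0$. This is possible because $n\pi_0$ has total mass $n\ge1$. The result is a policy $\pi'\le n\pi_0$ with $\TV(\pi,\pi')\le\cE_n(\pi)$. Hence $v(n)\ge\uV(\pi)-2R\cE_n(\pi)$.

Choose $k\ge0$ with $n\le2^k<2n$. Then $m\lambda_W\ge20W2^k$ and $v_k\ge v(n)$. By part (i) and Lemmas~\ref{lem:score} and~\ref{lem:conf},
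\begin{align*}
V_{r^*}(\hat\pi_m)-V_{r^*}(\pref)
&\ge J_m\ge\uV(\pi)-2R\cE_n(\pi)-5R\eta\\
&\ge V_{r^*}(\pi)-V_{r^*}(\pref)-\cC(\pi)\varepsilon_N-2R\cE_n(\pi)-5R\eta.\qedhere
\end{align*}
\end{proof}

\subsection{Proof for Corollary~\ref{cor:all}}
\begin{proof}
For $j\ge0$ let $s_j=\inf\{s\ge1:h(s)\ge2^j\}$, with $\inf\emptyset=\infty$. Set $\lambda_{3\cdot2^j}=2^{j-1}/s_j$, and set all other $\lambda_W$ to zero. If $s>s_j$, then $2^j\le h(s)$. Hence $\sum_j2^{j-1}\one[s>s_j]\le h(s)$. Integrating against $s^{-2}\,ds$ over $[1,\infty)$ gives $\sum_W\lambda_W\le1$.

Let $s=m/(240n)$. If $h(s)\le1$, the claimed bound exceeds $2R$ and is trivial. Otherwise $s>1$, because the integral condition forces $h(1)\le1$. Choose $j$ with $2^j\le h(s)<2^{j+1}$ and put $W=3\cdot2^j$. Then $s\ge s_j$, so $40Wn/\lambda_W=240ns_j\le m$. Theorem~\ref{thm:main} applies, and $2^{-W}=8^{-2^j}\le e^{-2^{j+1}}\le e^{-h(s)}$.
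\end{proof}

\subsection{Proof for Corollary~\ref{cor:det}}
\begin{proof}
Fix a dataset in the event of Lemma~\ref{lem:conf}. Write $\eta=2^{-W}$ and $\bar n=2^{\bar k}$.

\emph{Capping the scores.} Run LPR with $\lambda_W=1$, and cap every score at $\bar s=v_{\bar k+1}-4R\eta$. Eq.~\eqref{eq:jensen} still holds. For $k\le\bar k$, the winning score in Lemma~\ref{lem:score} is still at least $v_Z-4R\eta$. So Eq.~\eqref{eq:main} holds for the capped reward whenever $n\le\bar n$. Layer $\bar k+1$ has score $\bar s$ and weight at least $1/(20W\bar n)$. The probability that none of $M$ candidates has score $\bar s$ is therefore at most $e^{-2W}\le\eta$.

\emph{Freezing the labels.} Draw one label for each pair $(x,a)$, independently, and keep it. This gives a deterministic reward. Let $m\le M$, and let $F\in[0,1]$ be a function of the prompt, the selected response and its score. Let $\Phi$ be the mean of $F$ under best-of-$m$ sampling, viewed as a function of the frozen labels.

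When the candidates are distinct, frozen and fresh labels have the same joint law. So $\E\Phi$ differs from the mean under fresh labels by at most $\binom m2\alpha\le\eta/2$. Changing the label of $(x,a)$ changes $\Phi$ by at most $c_{x,a}=M\mu(x)\pi_0(a|x)$, and $\sum c_{x,a}^2\le M^2\alpha$. The bounded differences inequality \citep{mcdiarmid} gives
\[
\Pr\bigl(|\Phi-\E\Phi|>\eta/2\bigr)\le2\exp\Bigl(-\frac{2(\eta/2)^2}{\sum c_{x,a}^2}\Bigr)\le\frac\delta{2M}.
\]
Apply this to $F=(r^*+R)/(2R)$ for each $m\le M$, and to the indicator of a score below $\bar s$ for $m=M$. With probability at least $1-\delta$, freezing changes the value at every $m\le M$ by at most $2R\eta$, and $M$ candidates miss the score $\bar s$ with probability at most $2\eta$. The first fact proves the claim for $m\le M$, with $7R\eta$ as the last term.

\emph{Large budgets.} Let $A(x)$ be the set of responses with frozen score $\bar s$, and let $t(x)=\pi_0(A(x)|x)$. If $t(x)>0$, then for all $M\le m\le\infty$,
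\[
\hat\pi_m(\cdot|x)\ge\bigl(1-(1-t(x))^M\bigr)\,\pi_0(\cdot\,|\,x,A(x)).
\]
Hence $\TV(\hat\pi_m,\hat\pi_M)\le\E_x(1-t(x))^M\le2\eta$. Since $M\ge40Wn$, the bound at budget $M$ extends to all larger budgets at a further cost of $4R\eta$.
\end{proof}

\subsection{Proof for Proposition~\ref{pro:pet}}
\begin{proof}
Let $\pi_0=\pref$ be uniform on $\{1,2,3\}$, and let the data always compare responses $1$ and $3$. The class consists of
\[
r^*=(\tfrac12,-1,-\tfrac12),\qquad r'=(\tfrac12,\tfrac34,-\tfrac12),\qquad g=(1,0,-1).
\]
Best-of-$2$ sampling gives probabilities $5/9$, $3/9$ and $1/9$ to the best, middle and worst response. So the first two terms of Eq.~\eqref{eq:pet} sum to $\frac29(\max r-\min r)$. This equals $6/18$ for $r^*$, $5/18$ for $r'$, and $8/18$ for $g$.

We always have $\LD(r')=\LD(r^*)$. By the law of large numbers, $\LD(r^*)<\LD(g)$ with probability tending to one. On this event $r'$ is the unique minimizer for every $\beta>0$, and $\hat\pi_2=(3,5,1)/9$.

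Take $\pi=\RS(\pi_0,g,2)=(5,3,1)/9$, so that $\pi-\pref=(2,0,-2)/9$. The quantity $V_{r^*-r}(\pi)-V_{r^*-r}(\pref)$ is $0$ for $r\in\{r^*,r'\}$ and $-2/9$ for $r=g$. Hence $\cC(\pi)=0$. Finally, $\Gap(\pi,\hat\pi_2)=\frac29(\frac12+1)=\frac13$.
\end{proof}

\subsection{Proof for Proposition~\ref{pro:two}}
\begin{proof}
Use one prompt. On responses $1$ and $2$, let $\pi_0=(\frac12,\frac12)$, $\pi=\pref=(\frac34,\frac14)$ and $\cR=\{(1,-1),(-1,1)\}$. The data compare two further responses on which both rewards vanish. Then $\pi\in\PiRS^2$ and $\cC(\pi)=0$. The larger of the two possible gaps of $\hat\pi_m$ is $2|\hat\pi_m(1)-\frac34|$.

(i) Break ties by independent uniform variables attached to the candidates. Let $\gamma$ be the probability that a copy of response $2$ beats a copy of response $1$. Then $\hat\pi_2(1)=\frac34-\frac\gamma2$. Among three candidates, response $1$ is returned unless it is absent or one of the three pairs is a mixed pair won by response $2$. So $\hat\pi_3(1)\ge\frac78-\frac{3\gamma}2$. The worst gap is at least $\max\{\gamma,\frac14-3\gamma\}\ge\frac1{16}$.

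(ii) A deterministic reward has $\hat\pi_m(1)\in\{2^{-m},\frac12,1-2^{-m}\}$. For $m\ge3$, each of these is at distance at least $\frac18$ from $\frac34$.

For the last assertion, apply Theorem~\ref{thm:lower} with $K=1$, $\kappa_0=\kappa_1=1$, $\eta_0=2^{-6}$ and $\eta_1=e^{-41}$. The learner's output has the same law under $r_1$ and $r_2$. If it succeeded with probability $2/3$ under each, some output would succeed under both. For large $N$ this contradicts the theorem.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}
In the construction, each comparator is covered because it mixes an ordinary response with one scarce response in the right proportion. A reward that is good at a small budget cannot rank many of the ordinary responses highly, since too little of the scarce response is available to balance them. Accuracy at the larger budgets requires it to do so.

\begin{proof}
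We omit the prompt and write $\langle\pi,f\rangle=\sum_a\pi(a)f(a)$.

\emph{Step 1: the problem.} Let $M$ be a large multiple of $\kappa_0$. Put $n_0=M/\kappa_0$ and $n_k=2^{k+5}M$ for $1\le k\le K$. The ratios $u_k=n_k/n_K\in(0,1]$ do not depend on $M$. The responses are $z,b_0,\ldots,b_K,\bar b,y,y'$, and
\[
\pi_0(z)=\frac1{n_K},\qquad\pi_0(b_k)=\frac{1/2-1/n_K}{K+1},\qquad\pi_0(\bar b)=\frac12,\qquad\pi_0(y)=\pi_0(y')=0 .
\]
The data always compare $y$ with $y'$. Let $g_k$ equal $R$ on $z$ and $y$, $R/2$ on $b_k$, $-R$ on $y'$, and $0$ elsewhere. Put $\psi_k=\RS(\pi_0,g_k,n_k)$. As $M\to\infty$, we have $\psi_k(z)\to1-e^{-u_k}$ and $\psi_k(b_k)\to e^{-u_k}$.

Set $\phi(z)=-1$ and $\phi(y)=\phi(y')=0$. Determine the other $K+2$ values of $\phi$ from the linear equations
\begin{equation}\label{eq:phi}
\langle\psi_k,\phi\rangle=0\quad(0\le k\le K),\qquad\langle\pi_0,\phi\rangle=0 .
\end{equation}
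As $M\to\infty$, this system converges to a triangular system with nonzero diagonal. Its solution is $\phi(b_k)=e^{u_k}-1$ and $\phi(\bar b)=-\frac1{K+1}\sum_k\phi(b_k)$. So for large $M$, Eq.~\eqref{eq:phi} has a solution with
\[
u_k<\phi(b_k)<2,\qquad-2<\phi(\bar b)<0 .
\]
Let $d(b_k)=\eta_k$, $d(\bar b)=2$, and $d=0$ elsewhere. Then $\langle\psi_k,d\rangle\to e^{-u_k}\eta_k$, so $\langle\psi_k,d\rangle\le\eta_k$ for large $M$. Fix $M$ with all these properties, and define
\[
r_1=-\tfrac R3\,d,\qquad r_2=-\tfrac R3(d+\phi),\qquad\cR=\{r_1,r_2,g_0,\ldots,g_K\}.
\]
All values lie in $[-R,R]$. Both $r_1$ and $r_2$ vanish on $y$ and $y'$, so they induce the same distribution of $\cD$.

Let $r^*\in\{r_1,r_2\}$ and consider $\cC(\psi_k)$. For $r\in\{r_1,r_2\}$ the numerator vanishes by Eq.~\eqref{eq:phi}. For $r=g_j$ the numerator is at most $4R$ and the denominator is $2R$. Hence $\cC(\psi_k)\le2$.

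Put $m_k=\kappa_kn_k$, so that $m_0=M$. Suppose for a contradiction that some reward has $\Gap(\psi_k,\hat\pi_{m_k})\le R\eta_k$ for all $k$, under both $r_1$ and $r_2$. Then
\begin{equation}\label{eq:assume}
\langle\hat\pi_{m_k},d\rangle\le4\eta_k\quad(1\le k\le K),\qquad\langle\hat\pi_M,d+\phi\rangle\le4\eta_0 .
\end{equation}

\emph{Step 2: the constraint at budget $M$.} Let $\zeta=M/n_K=2^{-K-5}$. Then $\hat\pi_M(z)\le\zeta$ and $\eta_0\le\zeta$. The function $d+\phi$ equals $-1$ at $z$, is at least $u_k$ at $b_k$, and is nonnegative at $\bar b$. So Eq.~\eqref{eq:assume} gives $\sum_{k=1}^Ku_k\hat\pi_M(b_k)\le5\zeta$.

Let $G_k=\{z,b_k,\ldots,b_K\}$. Since $\sum_{k=1}^ju_k\le2u_j$ for all $j\ge1$, we get $\sum_{k=1}^Ku_k\hat\pi_M(G_k)\le2\zeta+10\zeta$. Dividing by $\zeta$,
\begin{equation}\label{eq:supply}
\sum_{k=1}^K2^{k+5}\,\hat\pi_M(G_k)\le12 .
\end{equation}

\emph{Step 3: one representation for all budgets.} Let $S$ be the score of a draw from $\pi_0$, and let $F$ be its distribution function. Let $U$ be an independent uniform variable used to break ties. The randomized quantile $F(S^-)+U\,(F(S)-F(S^-))$ is uniform on $(0,1)$, so its negative logarithm $T$ is a standard exponential variable. Almost surely, rejection sampling returns the candidate with the least $T$. Let $q_t$ be the law of a response given $T=t$. Then for every $m$,
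\begin{equation}\label{eq:laplace}
\hat\pi_m=\int_0^\infty me^{-mt}q_t\,dt .
\end{equation}

\emph{Step 4: the constraints at the larger budgets.} Fix $k\ge1$ and let $\ell_k=\log(\eta_{k-1}/\eta_k)-2$. On the support of $\pi_0$, we have $d\ge\eta_{k-1}$ outside $G_k$. So Eq.~\eqref{eq:assume} gives $\hat\pi_{m_k}(G_k^c)\le4\eta_k/\eta_{k-1}\le e^{-\ell_k}$.

Assume $\ell_k>1$ and put $\tau=\min\{\ell_k/m_k,\,1/M\}$. By Eq.~\eqref{eq:laplace} at budget $m_k$,
\[
\int_0^\tau q_t(G_k^c)\,dt\le\frac{e^{m_k\tau}}{m_k}\,\hat\pi_{m_k}(G_k^c)\le\frac1{m_k}.
\]
By Eq.~\eqref{eq:laplace} at budget $M$, it follows that $\hat\pi_M(G_k)\ge Me^{-1}(\tau-1/m_k)$. Equivalently,
\[
e\,2^{k+5}\,\hat\pi_M(G_k)\ge\min\Bigl\{\frac{\ell_k}{\kappa_k},\,2^{k+5}\Bigr\}-\frac1{\kappa_k}.
\]
The left side is at most $12e<33$ by Eq.~\eqref{eq:supply}, while $2^{k+5}-1/\kappa_k\ge63$. So the minimum is $\ell_k/\kappa_k$, and
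\[
\frac{\ell_k-1}{\kappa_k}\le e\,2^{k+5}\,\hat\pi_M(G_k).
\]
This inequality is trivial when $\ell_k\le1$. Summing over $k$ and using Eq.~\eqref{eq:supply} gives $\sum_{k=1}^K(\ell_k-1)/\kappa_k\le12e<33$, which contradicts Eq.~\eqref{eq:kraft}.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:sharp}}
\begin{proof}
Suppose that $(\kappa_k,\eta_k)$ satisfy the hypotheses of Theorem~\ref{thm:lower} and that $\Psi(\kappa_k)<\eta_k$ for all $k$. Then $\Psi$ is not attainable. Indeed, the problem in that theorem does not depend on $N$. For large $N$, a learner attaining $\Psi$ would make every gap at most $R\eta_k$ with probability at least $2/3$ under each of $r_1$ and $r_2$. Its output has the same law under both, so some output would succeed under both. This contradicts the theorem.

(i) Take $K=1$, $\kappa_0=\kappa_1=\kappa$, $\eta_0=2^{-6}$ and $\eta_1=e^{-33\kappa-8}$. Eq.~\eqref{eq:kraft} holds because $8-6\log2-3>0$. So an attainable $\Psi$ has $\Psi(\kappa)\ge\eta_1$. Conversely, Theorem~\ref{thm:main} with $\delta=1/3$, $W=\lceil\log_2(5/\eta)\rceil$ and $\lambda_W=1$ attains the function equal to $\eta$ on $[40W,\infty)$ and to $2$ elsewhere.

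(ii) For $1<p\le2$, the function $h(s)=cs/\log^p(e+s)$ is nondecreasing, and it satisfies the integral condition of Corollary~\ref{cor:all} when $c$ is small. Since $h(s/240)\ge h(s)/240$, the claimed form is attainable. Larger values of $p$ give weaker statements.

For the converse it suffices to treat $p=1$. Take $\kappa_k=K^22^k$ and $\eta_k=2\Psi(\kappa_k)$. These $\eta_k$ decrease in $k$, and $\eta_0\le2^{-K-5}$ for large $K$. Put $x_k=c/\log(e+\kappa_k)$. The sum in Eq.~\eqref{eq:kraft} equals
\[
\sum_{k=1}^K\Bigl(x_k-\frac{x_{k-1}}2-\frac3{\kappa_k}\Bigr)
\ge\frac c2\sum_{k=1}^K\frac1{k+2\log K+2}-\frac c2-3 .
\]
The right side tends to infinity with $K$. So Eq.~\eqref{eq:kraft} holds for large $K$, and $\Psi$ is not attainable.
\end{proof}

\end{document}
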